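# The Bounded-Kurtosis Tail Map from One Quartic Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Jiang and Gao (2026) describe the largest possible value of $\mathbb P(X\ge t)$ when $\mathbb EX=0$, $\mathbb EX^2=1$ and $\mathbb EX^4\le\kappa$. Their answer has four regimes, each with its own verification. We give a shorter proof. One regime is Cantelli's inequality. The other three follow from Lagrange interpolation and one identity for a double-well quartic, which a symmetry proves without expansion. No certificate has to be integrated explicitly, and no formulas have to be matched along regime boundaries. The argument also proves two points that the original paper checks only numerically: the algebraic system of the central regime is solvable throughout that regime, and the value is continuous across its boundary. A short supplement shows that the solution is unique.

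## 1 Introduction

For a random variable with mean $0$ and variance $1$, Cantelli's inequality gives the sharp bound $\mathbb P(X\ge t)\le 1/(1+t^2)$ for $t>0$. How much smaller does the bound become when the fourth moment is limited and the third is left free? The quantity in question is

$$
V_1(t,\kappa)=\sup_{X\in\mathcal C(\kappa)}\mathbb P(X\ge t),
\qquad
\mathcal C(\kappa)=\{X:\ \mathbb EX=0,\ \mathbb EX^2=1,\ \mathbb EX^4\le\kappa\},
$$

for $t>0$ and $\kappa\ge1$.

**The map.** Theorem 3.1 of Li et al. (2026) divides the $(t,\kappa)$-plane into a Cantelli tongue, a tail regime, a plateau and a central regime. The first three have closed formulas. In the fourth, the value is read off any solution of a system (S) of seven equations, whose solvability is checked at sample points.

**The argument.** We choose the atoms first and let the fourth moment be whatever results. The mean and variance determine the weights of a law on three points $-z,t,y$. A quartic with wells at $-z$ and $y$ then gives a condition, on the atoms alone, under which this law is extremal for its own fourth moment. Each regime is a curve in the $(y,z)$-plane:

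| regime | curve | what happens on it |
|---|---|---|
| tongue | $tz=1$ | the atom $y$ has no mass |
| tail | $y=z$ | the two wells are equally deep |
| plateau | $yz=1$ | the atom $t$ has no mass |
| central | $(t+y)^2=2z(z-y)$ | the quartic has equal values at $t$ and $y$ |

The last curve runs from the plateau curve to the tongue curve, so the intermediate value theorem supplies every fourth moment in between. This solves (S).

**Related work.** The statement, the extremal laws and the certificate polynomials are those of Li et al. (2026). Our identity (A.2) appears there for special pairs $(y,z)$, checked by expansion. The contact principle (Lemma 2.2) is classical complementary slackness, which Li et al. use for the central regime. It belongs, like the computation of weights by interpolation, to the Chebyshev–Markov method; see Karlin and Studden (1966).

He, Zhang and Zhang (2010) obtained tight bounds from the first, second and fourth moments by primal–dual optimization. From memory, their paper already contains a four-case bound for all thresholds, with these three closed forms and a one-variable minimization in the last case. We could not check this against the full text, and we claim no novelty for the values. At threshold zero, the constant $\kappa^{**}$ below appears in Lesley and Rotar (2003), and the plateau value in Veraar (2008, Proposition 2.3). Garnett (2020, Lemma 2.2) uses quartics with the same two tangencies. The upper bound in the tail regime is Cantelli's inequality applied to $X^2$. No result from these works is assumed below.

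**Contributions.**

- **(One criterion.)** Lemma A.2 replaces the separate verifications of the three quartic regimes.
- **(No numerical step.)** Solvability of (S) and continuity of $V_1$ are proved.
- **(One equation.)** System (S) reduces to a strictly monotone equation in one unknown.

**Organization.** Section 2 fixes notation and proves the contact principle. Section 3 states the results, and Section 4 compares the two proofs. Appendix A contains the full proofs and Appendix B an exact example.

## 2 Setup: standard laws, certificates, and contact

**Notation.** Call a probability law *standard* if it has mean $0$ and variance $1$. For $x>0$, the unique standard law on $\{x,-1/x\}$ and its fourth moment are

$$
\rho_x=\frac{\delta_x+x^2\delta_{-1/x}}{1+x^2},
\qquad
\kappa_{\rm c}(x)=x^2-1+x^{-2}=1+\Bigl(x-\frac1x\Bigr)^2 .
$$

For $\kappa\ge1$ put

$$
b=\frac{\sqrt{\kappa+3}-\sqrt{\kappa-1}}2,\qquad
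c=\frac{\sqrt{\kappa+3}+\sqrt{\kappa-1}}2,\qquad
\tau=\sqrt{2c(c-b)}-b .
$$

Then $bc=1$ and $(c-b)^2=\kappa-1$, so $\kappa_{\rm c}(b)=\kappa_{\rm c}(c)=\kappa$. The function $\kappa_{\rm c}$ decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$. Hence $\kappa_{\rm c}(t)\le\kappa$ exactly when $b\le t\le c$. Finally, let $\kappa^*=3/2$ and $\kappa^{**}=(3\sqrt3-3)/2$.

**Definition 2.1 (Certificate).** A *certificate* for the bound $B$ at $(t,\kappa)$ is a polynomial

$$
q(x)=\lambda_0+\lambda_1x+\lambda_2x^2+\lambda_4x^4,\qquad \lambda_4\ge0, \tag{2.1}
$$

with $B=\lambda_0+\lambda_2+\lambda_4\kappa$, together with an expression of $q$ as a sum of squares and an expression $q-1=\sigma_0+(x-t)\sigma_1$ in which $\sigma_0,\sigma_1$ are sums of squares.

**Lemma 2.2 (Contact).** *Let $\mu$ be a finitely supported standard law with fourth moment $\kappa$. Suppose that $q$ has the form (2.1) and that $q\ge\mathbf 1_{[t,\infty)}$ on $\mathbb R$, with equality at every atom of $\mu$. Then*

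$$
V_1(t,\kappa)=\mu([t,\infty))=\lambda_0+\lambda_2+\lambda_4\kappa .
$$

*If $\lambda_4=0$, it is enough that the fourth moment of $\mu$ be at most $\kappa$.*

*Proof.* We have $\mu\in\mathcal C(\kappa)$, and every $X\in\mathcal C(\kappa)$ satisfies

$$
\mathbb P(X\ge t)\le\mathbb E\,q(X)\le\lambda_0+\lambda_2+\lambda_4\kappa=\int q\,d\mu=\mu([t,\infty)).\qquad\square
$$

## 3 Main results

### 3.1 The one-sided map

**Theorem 3.1 (The map of Li et al., with solvability).** *Let $t>0$ and $\kappa\ge1$.*

**(I) Tongue.** *For $b\le t\le c$, that is, for $\kappa\ge\kappa_{\rm c}(t)$, we have $V_1=1/(1+t^2)$. The law $\rho_t$, of fourth moment $\kappa_{\rm c}(t)$, is extremal.*

**(II) Tail.** *For $t\ge c$ and $(t,\kappa)\ne(1,1)$,*

$$
V_1=p:=\frac{\kappa-1}{(t^2-1)^2+\kappa-1}.
$$

*The law $p\,\delta_t+w_+\delta_a+w_-\delta_{-a}$ is extremal, where*

$$
a^2=\frac{1-pt^2}{1-p},\qquad w_\pm=\frac{1-p\mp pt/a}{2}\ge0 .
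$$

**(IIIa) Plateau.** *For $1<\kappa\le\kappa^*$ and $\tau\le t\le b$,*

$$
V_1=\frac{c}{\sqrt{\kappa+3}}=\frac12\Bigl(1+\sqrt{\frac{\kappa-1}{\kappa+3}}\Bigr).
$$

*The law $\rho_b=(c\,\delta_b+b\,\delta_{-c})/\sqrt{\kappa+3}$ is extremal. Moreover, $\tau\le b$ if and only if $\kappa\le\kappa^*$, and $\tau\le0$ if and only if $\kappa\le\kappa^{**}$.*

**(IIIb) Central regime.** *Suppose $t<\min(b,\tau)$. Equivalently, either $\kappa>\kappa^*$ and $t<b$, or $\kappa^{**}<\kappa\le\kappa^*$ and $t<\tau$. Then system (S) below has a solution. Every solution gives an extremal law, and $V_1=w_1+w_2$.*

*In all four regimes the bound $V_1$ has an explicit certificate. The function $V_1$ is jointly continuous at every $(t,\kappa)\ne(1,1)$.*

*Proof sketch.* Cantelli's square handles (I). Elsewhere we apply Lemma 2.2 to a multiple of $(x^2-z^2)^2+2y(z-y)(x+z)^2$. We take $y=z=a$ in (II) and $(y,z)=(b,c)$ in (IIIa). In (IIIb) we move along the conic $(t+y)^2=2z(z-y)$ until the fourth moment equals $\kappa$. The details are in Appendices A.1–A.3. $\square$

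**Boundary cases.** If $\kappa=1$ then $\operatorname{Var}(X^2)=0$, so $\mathcal C(1)=\{\rho_1\}$. Thus $V_1(t,1)$ is $1/2$ for $t\le1$ and $0$ for $t>1$, and the point $(1,1)$ has to be excluded from the continuity claim.

The segment $\kappa=1$, $t<1$ is the only part of the parameter range outside the four regimes, here and in Li et al. The certificate claim cannot extend to it. A certificate for $1/2$ would have $q(1)+q(-1)=1$, hence local minima $q(-1)=0$ and $q(1)=1$. That is impossible, because $q(1)-q(-1)$ and $q'(1)+q'(-1)$ both equal $2\lambda_1$.

### 3.2 The central regime

The unknowns are $w_0,w_1,w_2,y,z,k,\lambda$. Li et al. call the last four $b,c,k_2,\lambda_4$. Their system is

$$
\begin{gathered}
w_0\delta_{-z}+w_1\delta_t+w_2\delta_y\ \text{ is a standard law with fourth moment }\kappa,\\
q(x)=\lambda\bigl[(x^2-z^2)^2+k(x+z)^2\bigr]\ \text{ satisfies }\ q(t)=q(y)=1,\quad q'(y)=0,\\
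t<y<z,\qquad k\ge0,\qquad\lambda>0,\qquad q\ge1\ \text{ on }[t,\infty).
\end{gathered}\tag{S}
$$

For fixed $t$ and $y>0$, the positive root $z$ of $2z(z-y)=(t+y)^2$ is

$$
z(y)=\tfrac12\Bigl(y+\sqrt{y^2+2(t+y)^2}\Bigr). \tag{3.1}
$$

It is continuous, strictly increasing, and larger than $y$. The next statement is a supplement, and the proof of Theorem 3.1 does not use it.

**Proposition 3.2 (One equation).** *In the central regime, (S) has exactly one solution. It has $z=z(y)$, where $y$ is the unique number with $y>t$, $yz\ge1\ge tz$ and*

$$
y^2+\tfrac12(t+y)^2+t(yz-1)(z-y-t)=\kappa. \tag{3.2}
$$

*The value is $V_1=1-\dfrac{1+ty}{(z+t)(z+y)}$.*

## 4 Discussion

**What became shorter.** In each closed-form regime, Li et al. express the certificate and the law through $t$ and $\kappa$. They then verify a factorization, the signs of its coefficients, the value of the certificate and the moments of the law. Their index of symbolic checks lists 36 identities for these three regimes and their boundaries. Most of that work disappears when the atoms are the coordinates.

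| task | Li et al. | here |
|---|---|---|
| $q\ge\mathbf 1_{[t,\infty)}$ off the tongue | separate factorizations in II and IIIa; a hypothesis in IIIb | Lemma A.2 |
| value of the certificate | computed in I, II and IIIa | never computed |
| nonnegative three-point weights | a chain of identities in II; a hypothesis in IIIb | signs of $yz-1$ and $1-tz$ |
| solvability of (S) | numerical, at sample points | intermediate value theorem |
| continuity | boundary identities; numerical next to IIIb | one passage to the limit |

**Limitations.** We reprove the one-sided map only. The two-sided map, the proof-degree theorem and the minimal-polynomial computation of Li et al. are separate results and are not treated here. The central value remains implicit, as the root of (3.2) is still needed.

# Appendix

## A Deferred proofs

### A.1 Three-point laws

**Lemma A.1 (Weights).** *Let $t,y,z>0$ with $y\ne t$. Exactly one signed measure $\mu_{y,z}=w_0\delta_{-z}+w_1\delta_t+w_2\delta_y$ has mass $1$, mean $0$ and second moment $1$. Its weights are*

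$$
w_0=\frac{1+ty}{(z+t)(z+y)},\qquad
w_1=\frac{yz-1}{(z+t)(y-t)},\qquad
w_2=\frac{1-tz}{(z+y)(y-t)}. \tag{A.1}
$$

*Proof.* The polynomials $(x-t)(x-y)$, $(x+z)(x-y)$ and $(x+z)(x-t)$ form a basis of those of degree at most two. The moment conditions say that their integrals are $1+ty$, $1-yz$ and $1-tz$. Each polynomial is nonzero at exactly one of the three points. $\square$

### A.2 The double well

For $0<y\le z$ let

$$
Q(x)=(x^2-z^2)^2+2y(z-y)(x+z)^2=(x+z)^2\bigl[(x-z)^2+2y(z-y)\bigr].
$$

This is a sum of squares of the form (2.1), and $Q(-z)=0$. Its derivative is

$$
Q'(x)=4(x+z)\bigl[x(x-z)+y(z-y)\bigr]=4(x+z)(x-y)(x+y-z).
$$

The substitution $(y,z)\mapsto(-z,-y)$ leaves $Q'$ unchanged, so it changes $Q$ only by a constant. The new polynomial is the right side below, and setting $x=y$ identifies the constant:

$$
Q(x)-Q(y)=(x-y)^2\bigl[(x+y)^2-2z(z-y)\bigr]. \tag{A.2}
$$

**Lemma A.2 (Extremality).** *Let $t,y,z>0$, and let $\mu$ be a standard law carried by $\{-z,t,y\}$, with fourth moment $\kappa$. Assume one of the following:*

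- *(a) $y=z<t$;*
- *(b) $t\le y<z$ and $(t+y)^2\ge2z(z-y)$, with equality unless $\mu$ is carried by $\{-z,y\}$.*

*Then $V_1(t,\kappa)=\mu([t,\infty))$.*

*Proof.* In case (a), take $q=Q/Q(t)=(x^2-z^2)^2/(t^2-z^2)^2$. It vanishes at $-z$ and $y$, equals $1$ at $t$, and increases beyond $t$.

In case (b), $Q(y)>0$ and we take $q=Q/Q(y)$. Then $q(-z)=0$ and $q(y)=1$. By (A.2), $q\ge1$ on $[t,\infty)$, and $q(t)=1$ when equality holds in (b).

In both cases $q\ge0$, so Lemma 2.2 applies. $\square$

### A.3 Proof of the map

**Regime I.** The law $\rho_t$ has fourth moment $\kappa_{\rm c}(t)\le\kappa$. The square $q=(1+tx)^2/(1+t^2)^2$ majorizes $\mathbf 1_{[t,\infty)}$, with equality at $t$ and $-1/t$. Lemma 2.2 gives $V_1=1/(1+t^2)$.

**Regime II.** Here $t>1$ and $0\le\kappa-1\le(t-1/t)^2$. So the equation

$$
1-a^2=\frac{\kappa-1}{t^2-1}
$$

defines a number $a\in[1/t,1]$. By (A.1), $\mu_{a,a}$ has nonnegative weights, and its mass at $t$ is

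$$
\frac{1-a^2}{(t^2-1)+(1-a^2)}=p .
$$

Since $(x^2-a^2)(x^2-t^2)$ vanishes at its atoms, its fourth moment is

$$
a^2+t^2-a^2t^2=1+(1-a^2)(t^2-1)=\kappa .
$$

Lemma A.2(a) gives $V_1=p$. The expressions for $a^2$ and $w_\pm$ in the theorem restate that this law has variance $1$, mass $1$ and mean $0$.

**Regime IIIa.** The law $\rho_b$ has atoms $b,-c$ and fourth moment $\kappa$. We have $t\le b<c$, and $t\ge\tau$ means $(t+b)^2\ge2c(c-b)$. Lemma A.2(b) with $(y,z)=(b,c)$ gives $V_1=1/(1+b^2)=c/(b+c)$, which is the stated value.

To locate the window, use $bc=1$ to write $(1+\tau/b)^2=2c^2(c^2-1)$, where $1+\tau/b\ge0$. Hence

$$
\tau\le b\iff c^2\le2,
\qquad
\tau\le0\iff c^2\le\frac{1+\sqrt3}2 .
$$

As $\kappa=c^2-1+c^{-2}$ increases with $c\ge1$, these conditions are $\kappa\le\kappa^*$ and $\kappa\le\kappa^{**}$. This also shows that the two descriptions of the central regime agree.

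**Regime IIIb.** Any solution of (S) satisfies the hypotheses of Lemma 2.2, so it gives $V_1=w_1+w_2$. It remains to find one.

Take $z(y)$ from (3.1). The hypothesis $t<\tau$ means $(t+b)^2<2c(c-b)$, that is, $z(b)<c=1/b$. Since $z(1)>1$, there is $y_0\in(b,1)$ with $z(y_0)=1/y_0$. Since $t<b<y_0$, there is then $y_1>y_0$ with $z(y_1)=1/t$.

For $y\in[y_0,y_1]$ we have $y>t$ and $y\,z(y)\ge1\ge t\,z(y)$. By (A.1), $\mu_{y,z(y)}$ is a standard law whose atoms and weights depend continuously on $y$. At the two ends it loses an atom:

- At $y_0$ we have $w_1=0$. The law is $\rho_{y_0}$, with fourth moment $\kappa_{\rm c}(y_0)<\kappa_{\rm c}(b)=\kappa$.
- At $y_1$ we have $w_2=0$. The law is $\rho_t$, with fourth moment $\kappa_{\rm c}(t)>\kappa_{\rm c}(b)=\kappa$.

So the fourth moment equals $\kappa$ at some $y\in(y_0,y_1)$. For this $y$, and $z=z(y)$, identity (A.2) shows that $q=Q/Q(y)$ satisfies

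$$
q(x)-1=\frac{(x-y)^2\bigl[(x+y)^2-(t+y)^2\bigr]}{Q(y)} .
$$

Thus $\mu_{y,z}$ solves (S) with $k=2y(z-y)$ and $\lambda=1/Q(y)$.

**Certificates.** Each $q$ constructed above is displayed as a sum of squares, and its bound equals $V_1$ by Lemma 2.2. Put $v=x-t$. In every case $q-1=g(x)^2P(v)$ for a polynomial $P$ with nonnegative coefficients:

- In I and II take $g=1$, since $q$ is the square of a polynomial in $v$ with nonnegative coefficients and constant term $1$.
- In IIIa and IIIb take $g=x-y$ and $P(v)=[(v+t+y)^2-2z(z-y)]/Q(y)$, by (A.2).

Separate even and odd powers, $P(v)=P_0(v^2)+vP_1(v^2)$. Then $\sigma_i=g^2P_i(v^2)$ are the sums of squares required by Definition 2.1.

**Continuity.** Remove the point $(1,1)$. The sets $\{b\le t\le c\}$, $\{t\ge c\}$ and $\{\tau\le t\le b\}$ are relatively closed, and on each of them $V_1$ equals a continuous formula. (At $\kappa=1$ the plateau formula gives the correct value $1/2$.) Together with the central regime they cover all parameters. It therefore suffices to consider central points $(t_n,\kappa_n)$ converging to some $(t,\kappa)$ with $t>0$.

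The laws constructed above have $t_n<y_n<z_n\le1/t_n$. So every subsequence has a further subsequence along which the atoms and weights converge. The limit is a standard law on $\{-z,t,y\}$ with fourth moment $\kappa$. It satisfies $t\le y\le z$ and $(t+y)^2=2z(z-y)$, hence $y<z$. Lemma A.2(b), which allows $y=t$, gives

$$
V_1(t,\kappa)=\lim\,(w_{1,n}+w_{2,n})=\lim V_1(t_n,\kappa_n)
$$

along that subsequence. The whole sequence therefore converges to $V_1(t,\kappa)$. This completes the proof of Theorem 3.1. $\blacksquare$

### A.4 Uniqueness in the central regime

*Proof of Proposition 3.2.* In any solution of (S), $q'(y)=0$ forces $k=2y(z-y)$, and then $q=Q/Q(y)$. By (A.2), $q(t)=1$ forces $z=z(y)$. The weights are given by (A.1), and they are nonnegative exactly when $yz\ge1\ge tz$, that is, when $y\in[y_0,y_1]$. So $y$ determines the solution, and $V_1=1-w_0$ is the stated value.

To compute the fourth moment, put $d=z-y$ and

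$$
N(x)=(x+z)(x-y)=x^2+dx-yz,\qquad G(x)=x^2-dx+d^2+yz .
$$

Then $x^4-NG$ has degree at most one and constant term $yz(d^2+yz)$. Since $N$ vanishes at $-z$ and $y$, the integral of $NG$ is $G(t)\int N\,d\mu_{y,z}=(1-yz)G(t)$. The fourth moment is therefore

$$
(1-yz)G(t)+yz(d^2+yz)=y^2+z(z-y)+t(yz-1)(z-y-t),
$$

which for $z=z(y)$ is the left side of (3.2).

Finally, $z(t)=2t$ and

$$
z'(y)=\frac12+\frac{3y+2t}{2\sqrt{3y^2+4ty+2t^2}}>1 .
$$

Hence $z(y)-y-t$ is positive and increasing for $y>t$. The factor $y\,z(y)-1$ is nonnegative and increasing on $[y_0,y_1]$. So the left side of (3.2) increases strictly on that interval, and the root found in Appendix A.3 is the only one. $\square$

## B A worked instance: the central regime in rational numbers

Take $t=3/10$, $y=17/10$ and $z=5/2$. Then $(t+y)^2=4=2z(z-y)$, and (A.1) gives

$$
(w_0,w_1,w_2)=\frac{(151,\ 975,\ 50)}{1176}.
$$

This law has fourth moment $2151/400$. By Lemma A.2(b),

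$$
V_1\Bigl(\frac3{10},\frac{2151}{400}\Bigr)=\frac{1025}{1176}\approx0.872,
$$

compared with Cantelli's bound $100/109\approx0.917$.
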